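# Answer Set Programming with Linear Constraints via Mixed Integer Programs of Linear Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Janhunen, and Niemelä translate logic programs with linear constraints into linearly many constraints of mixed integer programming. Some of these are indicator constraints. Replacing them by big-M constraints can make the translation quadratically long, because M may need linearly many digits. We ask whether this growth can be avoided, and show that it can. Every ground non-disjunctive program of length $N$, with integer-coefficient inequalities over unbounded integer and real variables, has a translation of length $O(N)$. The translation retains the numeric variables and all answer sets, and its coefficients are $0$ and $\pm1$. Our tool is a formulation of $n$ products $2^Ld_1,\dots,2^Ld_n$ with binary $d_j$ that has length $O(n+L)$ instead of $\Theta(nL)$. We also determine the price of the saving. Suppose that each inequality must be enforced in the linear relaxation once $k\le N$ suitable atoms are fixed. Then the optimal worst-case length of a translation that retains the numeric variables is $\Theta(N^2/k)$.

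## Introduction

Answer set programming (ASP) describes a search problem by rules and obtains its solutions as answer sets. Quantities with large ranges are awkward in this setting, since grounding enumerates their values. The language ASP(LC) of Liu, Janhunen, and Niemelä (2012) therefore admits linear constraints in rule bodies. Their variables, called *free constants*, are never grounded and need no declared bounds. Programs are solved by translation into mixed integer programming (MIP), and Theorem 8 of that paper states that linearly many variables and constraints suffice.

This count includes *indicator constraints* such as $d=0\rightarrow x\le0$. The paper points out that they can be expressed by big-M constraints such as $x\le Md$. However, $n$ short inequalities can force a free constant to be at least $2^n$. A program of length $N$ may thus need an $M$ with $\Theta(N)$ digits in each of $\Theta(N)$ constraints. Storing $M$ in a variable does not help directly, since $Md$ is then nonlinear. So the size of the domain, which ASP(LC) removes from grounding, comes back through the coefficients.

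In this paper, we ask whether ASP(LC) has a linear translation into plain MIP *when the digits are counted*. There is reason to expect a negative answer. The map $d\mapsto Md$ on $\mathbb R^n$ has determinant $M^n$, whereas a system of length $\ell$ has subdeterminants at most $2^\ell$. We show that this obstacle disappears when the map only has to be correct on $\{0,1\}^n$.

For ground programs of length $N$, we obtain the following results.

1. There is a translation of length $O(N)$. It handles strict inequalities and any mixture of integer and real free constants.
2. If all free constants are integers, there is a translation of length $O(N\log N)$ with integer variables only.
3. If the linear relaxation must enforce each inequality after $k\le N$ suitable atoms are fixed, the optimal worst-case length is $\Theta(N^2/k)$. In particular, the usual big-M translation is optimal for $k=1$.

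Throughout, a translation has to keep the free constants among its variables. Results 1 and 2 also apply to quantifier-free formulas of linear arithmetic. For unbounded integer variables, we know of no earlier translation of subquadratic length.

The construction uses a fact from the study of the simplex method: all vertices of a Klee–Minty cube can be seen in one planar projection (Gärtner et al. 2013). This lets us magnify any vertex by magnifying just two numbers.

We begin with the definitions. We then show how big-M constraints can share their large coefficient and use this to translate ASP(LC) programs. The lower bound comes next, followed by related work and conclusions.

## Preliminaries

### Linear Constraints and Their Length

A *linear constraint* $C$ has the form $\sum_{i\ge1}c_ix_i\sim c_0$, where all $c_i$ are integers and $\sim$ is one of $<,\le,=,\ge,>$. Its *length* is
$$\|C\|=1+\sum_{i\ge0}\lceil\log_2(|c_i|+1)\rceil .$$
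Numbers are thus written in binary, and variable names cost nothing extra. We have
$$1+\sum_{i\ge0}|c_i|\le\prod_{i\ge0}(1+|c_i|)\le2^{\|C\|}.\tag{1}$$
The length of a set of constraints is the sum of their lengths. The absolute value of a determinant is at most the product of the $\ell_1$-norms of its rows. By (1), a system of length $\ell$ therefore has subdeterminants of absolute value at most $2^\ell$.

A *MIP program* is a finite set of non-strict linear constraints over binary, integer, and real variables. Indicator constraints are not allowed. Its *relaxation* is the polyhedron obtained by dropping integrality, with binary variables ranging over $[0,1]$. For standard facts on polyhedra we refer to Schrijver (1986).

### Logic Programs with Linear Constraints

We use the semantics of Liu, Janhunen, and Niemelä (2012). A ground *ASP(LC) program* $P$ is a finite set of rules
$$a\leftarrow b_1,\dots,b_m,\ \mathrm{not}\,c_1,\dots,\mathrm{not}\,c_n,\ t_1,\dots,t_l .$$
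Here $a$, $b_i$, and $c_i$ are propositional atoms. The *theory atoms* $t_i$ are strict or non-strict linear inequalities, and an equation is written as two of them. Each free constant is declared integer or real. For a rule $r$, the sets of the $b_i$, $c_i$, and $t_i$ are $B^+(r)$, $B^-(r)$, and $B^t(r)$. A rule without a head requires its body to be false.

Let $M$ be a set of atoms and $T$ a set of theory atoms of $P$. Write $\neg t$ for the inequality complementary to $t$, and $\bar T$ for the set of complements of the theory atoms outside $T$. A *witness* is a valuation of the free constants that satisfies $T\cup\bar T$. The *reduct* contains $a\leftarrow B^+(r)$ for every rule $r$ with head $a$ such that $B^-(r)\cap M=\emptyset$ and $B^t(r)\subseteq T$. The pair $\langle M,T\rangle$ is an *answer set* if it has a witness, it satisfies all rules, and $M$ is the least model of the reduct.

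The *length* $\|P\|$ is the number of rules and occurrences of propositional atoms, plus the lengths of all occurrences of theory atoms.

**Example 1.** The program $P_n$ has the integer free constants $u_0,\dots,u_n,x_1,\dots,x_n$. It consists of the rule $\leftarrow u_0<1$ and, for $1\le i\le n$, the rules
$$\leftarrow u_i-2u_{i-1}<0.\qquad\leftarrow x_i<0.\qquad\leftarrow x_i>0,\ x_i-u_n<0.\qquad a_i\leftarrow x_i>0.$$
Its length is $\Theta(n)$. It has exactly one answer set for each $J\subseteq\{1,\dots,n\}$, with $M=\{a_i\mid i\in J\}$. Every witness of this answer set has $x_i\ge u_n\ge2^n$ for $i\in J$ and $x_i=0$ for $i\notin J$. Hence each of the $n$ big-M constraints that switch $x_i\le0$ on and off needs a coefficient of at least $2^n$. □

### Translations

**Definition 1.** A *translation* of $P$ is a MIP program whose variables include the free constants of $P$, with their types, a binary variable $a$ for each atom $a$, and a binary variable $d_t$ for each theory atom $t$. These binary variables are the *names*. Two conditions must hold.

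(i) In every solution, the names with value 1 describe an answer set, and the values of the free constants are a witness of it.

(ii) Every answer set is described by some solution.

An ASP optimization statement is a linear function of the names. It can serve as the objective of any translation, and the optimal solutions then describe exactly the optimal answer sets.

We may wish to keep many witnesses. A witness is *$L$-bounded* if its values lie in $[-2^L,2^L]$ and the strict inequalities in $T\cup\bar T$ hold with margin at least $2^{-L}$. For integer free constants the second condition is automatic. A translation is *$L$-complete* if every answer set, together with any of its $L$-bounded witnesses, extends to a solution.

The next notion measures how many branching decisions are needed before a constraint takes effect in the relaxation.

**Definition 2.** A translation has *delay at most $k$* if the following holds for every answer set $\langle M,T\rangle$ and every $C\in T\cup\bar T$. There is a set of at most $k$ names such that $C$ holds at all points of the relaxation where these names have the values given by $\langle M,T\rangle$.

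A big-M translation has delay 1, since fixing $d_t$ enforces $t$ or $\neg t$.

## Translating Big-M Constraints

This section constructs many products of a large constant with binary variables at once.

**Definition 3.** An *$(n,L)$-amplifier* is a MIP program whose variables include binary $d_1,\dots,d_n$ and further variables $m_1,\dots,m_n$. Its solutions, restricted to $(d,m)$, must be exactly the pairs $(d,2^Ld)$ with $d\in\{0,1\}^n$.

The equations $m_j=2^Ld_j$ form an amplifier of length $\Theta(nL)$ for $L\ge1$. To shorten it, we let $d$ select a vertex of a small polytope and force a large copy of the polytope to the same vertex.

### A Cube and Two Linear Forms

For $w>0$ and $y\in\mathbb R^n$, put $y_0=w$ and define
$$p_j(w,y)=y_{j-1}+2(y_j-w),\qquad q_j(w,y)=y_{j-1}-2(y_j-w),\qquad h(y)=\sum_{j=1}^n4^jy_j .$$
Let $K(w)$ be the set of all $y$ with $p_j(w,y)\ge0$ and $q_j(w,y)\ge0$ for $1\le j\le n$. This is a variant of the cube of Klee and Minty (1972).

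For $d\in\{0,1\}^n$, define $v=v(d)\in\mathbb R^n$ by $v_0=1$ and $v_j=1+(d_j-\frac12)v_{j-1}$. Since $2^jv_j=2^j\pm2^{j-1}v_{j-1}$, induction gives
$$2^jv_j\in\mathbb Z\qquad\text{and}\qquad2^{-j}\le v_j<2.\tag{2}$$
Substitution gives
$$p_j(w,wv)=2wv_{j-1}d_j,\qquad q_j(w,wv)=2wv_{j-1}(1-d_j).\tag{3}$$

The following lemma is a form of the projection property established by Gärtner et al. (2013). We include a short proof for our parameters.

**Lemma 1.** *Let $w>0$, $y\in K(w)$, and $d\in\{0,1\}^n$. If $y_n=w\,v_n(d)$ and $h(y)=w\,h(v(d))$, then $y=w\,v(d)$.*

*Proof.* By homogeneity, we may assume $w=1$. Then
$$4^{j-1}p_jq_j=4^{j-1}y_{j-1}^2-4^jy_j^2+2\cdot4^jy_j-4^j .$$
The squares telescope, so
$$\sum_{j=1}^n4^{j-1}p_jq_j=1-4^ny_n^2+2h(y)-\sum_{j=1}^n4^j .\tag{4}$$
The right side depends only on $y_n$ and $h(y)$. It therefore has the same value at $y$ as at $v(d)$, where it is zero by (3). All terms on the left are nonnegative, so $p_jq_j=0$ for every $j$. This means $y_j=1\pm y_{j-1}/2$, and hence $y=v(d')$ for some $d'\in\{0,1\}^n$.

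Finally, the last coordinate of such a point determines the others, because $v_{j-1}=2|v_j-1|$. Thus $y=v(d)$. □

**Example 2.** For $n=2$, the four points are as follows.

| $d$ | $v_1$ | $v_2$ | $h(v)$ |
|---|---|---|---|
| $(1,0)$ | $3/2$ | $1/4$ | $10$ |
| $(0,0)$ | $1/2$ | $3/4$ | $14$ |
| $(0,1)$ | $1/2$ | $5/4$ | $22$ |
| $(1,1)$ | $3/2$ | $7/4$ | $34$ |

The pairs $(v_2,h)$ lie on the parabola $h=8v_2^2+19/2$. By (4), every other point of $K(1)$ projects strictly above it. For instance, the only $Y\in K(1000)$ with $Y_2=750$ and $h(Y)=14000$ is $(500,750)$. □

### The Amplifier

The program $A(n,L)$ has binary variables $d_j$ and real variables $y_j,Y_j,m_j,W,g$. It consists of four groups of constraints.

1. The large scale is stored in two variables:
$$W=2^{L+n},\qquad g=2^L.\tag{5}$$

2. For each $j$, the input $d_j$ selects a side of the small cube:
$$0\le p_j(1,y)\le4d_j,\qquad0\le q_j(1,y)\le4(1-d_j).\tag{6}$$

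3. For each $j$, the output $m_j$ is bounded by the slacks of the large cube:
$$0\le m_j\le p_j(W,Y),\qquad0\le g-m_j\le q_j(W,Y).\tag{7}$$
Since $W$ and $g$ are variables, these constraints have constant length.

4. Two equations connect the cubes:
$$Y_n=2^{L+n}y_n,\qquad h(Y)=2^{L+n}h(y).\tag{8}$$
Here $h(y)$ stands for a real variable $h_1$, defined by Horner's scheme $h_{n+1}=0$ and $h_j=4y_j+4h_{j+1}$. The same is done for $h(Y)$.

**Theorem 1.** *Let $n\ge1$ and $L\ge0$ be integers.*

*(i) $A(n,L)$ is an $(n,L)$-amplifier of length $O(n+L)$. Its only integer variables are $d_1,\dots,d_n$.*

*(ii) There is an $(n,L)$-amplifier of length $O(n\log(2n)+L)$ with integer variables only.*

*Proof.* (i) The four equations (5) and (8) have length $O(n+L)$. There are $O(n)$ other constraints, each of constant length.

Consider a solution. By (6), $p_j(1,y)=0$ if $d_j=0$, and $q_j(1,y)=0$ if $d_j=1$. Hence $y=v(d)$. By (7), $Y\in K(W)$, so (8) and Lemma 1 give $Y=Wv(d)$. Now (3) and (7) show that $m_j=0$ if $d_j=0$, and $m_j=g$ if $d_j=1$.

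Conversely, given $d$, take $y=v(d)$, $Y=Wv(d)$, and $m=2^Ld$. Then (8) holds. By (2) we have $2v_{j-1}<4$ and $2Wv_{j-1}\ge g$, so (6) and (7) follow from (3).

(ii) For $n=1$, use $m_1=2^Ld_1$. For $n\ge2$, split the inputs into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Recursively construct an amplifier for each half, with outputs $m'_j=2^{n+2}d_j$.

Then scale the small cube of $A(n,L)$ by $2^n$. That is, add a variable $w=2^n$, replace (6) by
$$0\le p_j(w,y)\le m'_j,\qquad0\le q_j(w,y)\le4w-m'_j,$$
and replace the factor $2^{L+n}$ in (8) by $2^L$. The proof of (i) applies with $y=2^nv(d)$. By (2), all variables now have integer values and can be declared integer.

The top level of the recursion has length $O(n+L)$. Every other call has parameters $(n',L')$ with $L'\le2n'+3$, and contributes $O(n')$ apart from its own recursive calls. Each of the $\lceil\log_2n\rceil$ lower levels therefore contributes $O(n)$. □

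## Translating ASP(LC) Programs

To choose the large constant, we need a bound on witnesses. The argument is standard (von zur Gathen and Sieveking 1978; Schrijver 1986). We give it because we need an exponent that is linear in the length, for mixed variables and strict inequalities.

**Lemma 2.** *Every answer set of a program of length $N$ has a $2N$-bounded witness.*

*Proof.* The system $T\cup\bar T$ has length at most $N$ and at most $N$ variables. Write it as $Ax\ge b+\delta e$ with $\delta>0$, where $e$ is the 0/1 vector that marks the strict rows.

Fix the integer variables at their values in some witness, and maximize $\delta$ subject to this system and $\delta\le1$. The optimum is positive and is attained on a minimal face. All right-hand sides are integers. By Cramer's rule and (1), the optimum is a fraction with denominator at most $2^N$. Hence some witness $x'$ satisfies $Ax'\ge b+2^{-N}e$.

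Intersect $\{x\mid Ax\ge b+2^{-N}e\}$ with a closed orthant containing $x'$. The result is a pointed polyhedron. By Cramer's rule and (1), its vertices have entries of absolute value at most $2^N$, and its extreme rays have integer generators with the same bound. By Carathéodory's theorem,
$$x'=x^0+\sum_i\mu_i\rho_i ,$$
where $x^0$ is a convex combination of vertices, $\mu_i\ge0$, and at most $N$ such generators $\rho_i$ occur.

The point $x'-\sum_i\lfloor\mu_i\rfloor\rho_i$ lies in the polyhedron and is integral wherever $x'$ is. Its entries have absolute value at most $(N+1)2^N\le2^{2N}$. □

Let $P$ have length $N\ge1$, and fix integers $L\ge0$ and $k\ge1$. Put $\lambda=\max(L,2N)$ and $\Lambda=\lambda+N$. Besides the names and free constants, the program $\tau_{L,k}(P)$ uses a real *rank* $z_a$ for each atom and a binary variable $s_r$ for each rule with a head. Its constraints are as follows.

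1. Two real variables hold the margin and the large constant:
$$2^\lambda\delta=1,\qquad g=2^\Lambda.\tag{9}$$

2. Partition the names $d_t$ into at most $\lceil N/k\rceil$ blocks of size at most $k$. For each block, include the amplifier of Theorem 1(i) with outputs $m_t=2^\Lambda d_t$. Include one more amplifier for all the $s_r$, with outputs $m_r=2^\Lambda s_r$.

3. Write an inequality $C$ as $f\ge0$ or $f>0$ with $f$ affine. Put $f_C=f$ in the first case and $f_C=f-\delta$ in the second. For each theory atom $t$, include
$$f_t+g-m_t\ge0,\qquad f_{\neg t}+m_t\ge0.\tag{10}$$
These take the place of the indicator constraints $d_t=1\rightarrow t$ and $d_t=0\rightarrow\neg t$.

4. For each rule $r$, with head $a$, include
$$a+\sum_{b\in B^+(r)}(1-b)+\sum_{c\in B^-(r)}c+\sum_{t\in B^t(r)}(1-d_t)\ge1.\tag{11}$$
The term $a$ is omitted if $r$ has no head.

5. A true atom must select a rule that derives it. For each atom $a$, include
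$$\sum_{r\text{ with head }a}s_r\ge a.\tag{12}$$

6. For each rule $r$ with head $a$, and all $b\in B^+(r)$, $c\in B^-(r)$, and $t\in B^t(r)$, include
$$s_r\le b,\qquad s_r\le1-c,\qquad s_r\le d_t,\qquad z_a-z_b+g-m_r\ge1.\tag{13}$$

Steps 4–6 express a level ranking (Niemelä 2008), essentially as in Liu, Janhunen, and Niemelä (2012). The new part is the way the terms $m_t$ and $m_r$ are obtained.

**Theorem 2.** *$\tau_{L,k}(P)$ is an $L$-complete translation of $P$ with delay at most $k$.*

*Proof.* Take a solution, and let $\langle M,T\rangle$ be described by its names. By Theorem 1, $m_t=gd_t$ and $m_r=gs_r$. Since $\delta>0$, (10) shows that the free constants satisfy $T\cup\bar T$. By (11), all rules are satisfied, so $M$ is a model of the reduct.

For $a\in M$, (12) provides a rule $r$ with head $a$ and $s_r=1$. By (13), this rule contributes to the reduct, and the atoms in $B^+(r)$ belong to $M$ and have smaller ranks than $a$. Induction over the finitely many rank values shows that $M$ is contained in the least model of the reduct. Hence $\langle M,T\rangle$ is an answer set.

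Conversely, take an answer set and a $\lambda$-bounded witness. One exists by Lemma 2, and every $L$-bounded witness qualifies. Set the names accordingly. For $a\in M$, let $z_a\le N$ be the stage at which $a$ is first derived from the reduct, and set $s_r=1$ for one rule deriving it at that stage. Set all other $z_a$ and $s_r$ to zero, and complete the amplifiers by Theorem 1.

Then (11)–(13) hold, where for $s_r=0$ we use $g\ge N+1$. In (10), the inequality belonging to $T\cup\bar T$ holds by the choice of the witness. The other holds because (1) gives $|f_C|\le2^{N+\lambda}=g$.

For the delay, fix the names in the block of $d_t$. Its amplifier has no other integer variables, so $m_t=gd_t$ holds throughout the remaining relaxation. By (10), the appropriate one of $t$ and $\neg t$ holds there too. □

We can now answer the question of the introduction.

**Theorem 3.** *Let $P$ be a ground ASP(LC) program of length $N\ge2$, and let $L\ge0$. Then $P$ has $L$-complete translations with the following properties.*

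*(i) Length $O(N+L)$. In particular, $P$ has a translation of length $O(N)$.*

*(ii) Delay at most $k$ and length $O(N(N+L)/k)$, for any given $1\le k\le N$.*

*(iii) Integer variables only and length $O(N\log N+L)$, provided that all free constants of $P$ are integers.*

*In each case, all coefficients and right-hand sides can be taken from $\{-1,0,1\}$, and the translation can be computed in time polynomial in $N+L$.*

*Proof.* Steps 3–6 have total length $O(N)$, and step 1 has length $O(\Lambda)$. There are at most $\lceil N/k\rceil+1$ amplifiers, with $O(N)$ inputs in total. Their total length is $O(N+\lceil N/k\rceil\Lambda)$. Since $\Lambda=O(N+L)$, this proves (ii), and $k=N$ gives (i).

For (iii), take $k=N$, use the amplifiers of Theorem 1(ii), replace the first equation of (9) by $\delta=1$, and declare all variables integer. Over the integers, $f>0$ is equivalent to $f\ge1$. The proof that this is an $L$-complete translation is therefore unchanged.

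Finally, treat each constant as a multiple of a variable fixed to 1. A term $cx$ can be computed by repeated doubling and adding, using $O(\log(|c|+1))$ equations of the forms $u=u'$ and $u=u'+u''$. The new variables are integer linear functions of the old ones. This replacement preserves the solutions and the relaxation on the old variables, and it increases the length by a constant factor. □

**Corollary 1.** *Every Boolean combination of linear constraints over integer and real variables, of total length $N\ge2$ including its connectives, can be converted in polynomial time into an equisatisfiable MIP program of length $O(N)$ whose solutions satisfy it. If all its variables are integers, a pure integer program of length $O(N\log N)$ is also possible.*

*Proof.* Introduce an atom for each subformula, define it by rules from the atoms of its immediate subformulas, and require the atom of the whole formula to be true. Apply Theorem 3. □

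## Length versus Delay

The shortest translation above uses one block for all theory atoms, so it has a large delay. We now show that this is unavoidable. The determinant obstacle from the introduction applies once the relaxation reacts to partial assignments.

**Lemma 3.** *Let $R=\{z\mid Az\ge b\}$ with $A$ an integer matrix, and let $B>1$ and $l\ge1$. Suppose that the distinct coordinates $d_1,\dots,d_l,x_1,\dots,x_l$ are nonnegative on $R$, and that the following hold.*

*(a) $R$ contains a point with $d=0$. For each $j$, it also contains a point $z^j$ at which $d$ is the $j$th unit vector and $x_j\ge B$.*

*(b) For each $j$, every point of $R$ with $d_j=\dots=d_l=0$ has $x_j=0$.*

*Then $A$ has a subdeterminant of absolute value at least $B^l$.*

*Proof.* We may assume that $R$ is pointed. Indeed, the direction of a line in $R$ vanishes on the nonnegative coordinates $d$ and $x$. We can set to zero a coordinate on which it does not vanish. This deletes a column of $A$ and preserves the projection of $R$ to $(d,x)$, and we repeat it as needed.

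For $0\le j\le l$, let $R_j$ be the face of $R$ defined by $d_{j+1}=\dots=d_l=0$. By (b), $x_i=0$ on $R_j$ for all $i>j$. We construct faces $G_0\subset\dots\subset G_l$ with $G_j\subseteq R_j$ and $\dim G_j=j$. For $j\ge1$, we also find a vector $\rho_j$ parallel to $G_j$ with
$$d_j(\rho_j)=1,\qquad x_j(\rho_j)\ge B.\tag{14}$$

Let $G_0$ be a vertex of $R_0$. Given $G_{j-1}$, choose $z$ in its relative interior, and consider the cone of feasible directions of $R_j$ at $z$. Its lineality space is the direction space of $G_{j-1}$, on which $d_j$ and $x_j$ vanish. Modulo this space, the cone is generated by finitely many vectors $\rho$, each pointing into a $j$-dimensional face of $R_j$ that contains $G_{j-1}$.

Every generator has $d_j(\rho)\ge0$. If $d_j(\rho)=0$, then $\rho$ points into $R_{j-1}$, so $x_j(\rho)=0$. The cone contains $z^j-z$, which has $d_j=1$ and $x_j\ge B$. Consequently, some generator has $d_j(\rho)>0$ and $x_j(\rho)\ge B\,d_j(\rho)$. Scale it to obtain $\rho_j$, and let $G_j$ be its face.

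Since $\rho_j$ is parallel to $R_j$, its coordinates $d_i$ and $x_i$ vanish for $i>j$. Let $U$ be the matrix with columns $\rho_1,\dots,\rho_l$, and let $U_d$ and $U_x$ consist of its rows indexed by $d$ and by $x$. Both are triangular, so (14) gives $\det U_d=1$ and $\det U_x\ge B^l$.

The columns of $U$ thus form a basis of the direction space of $G_l$. This space is the kernel of a matrix $A'$ consisting of linearly independent rows of $A$. Let $Z$ be a right inverse of $A'$. For $I\in\{d,x\}$, let $E_I$ be the matrix that selects the coordinates $I$. Then
$$\begin{pmatrix}A'\\E_I\end{pmatrix}\begin{pmatrix}Z&U\end{pmatrix}=\begin{pmatrix}\mathrm{Id}&0\\E_IZ&U_I\end{pmatrix}.$$
Let $\Delta_I$ be the determinant of the first factor. Up to sign, it is the subdeterminant of $A'$ obtained by deleting the columns $I$. Taking determinants gives $\Delta_d\ne0$ and $\Delta_x/\Delta_d=\det U_x$. Since $\Delta_d$ is an integer, $|\Delta_x|\ge B^l$. □

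**Theorem 4.** *Every translation of the program $P_n$ of Example 1 with delay at most $k$ has length at least $n^2/k$, whatever auxiliary variables it uses.*

*Proof.* Let the translation have length $\ell$. Call the names of $a_i$, $x_i>0$, and $x_i-u_n<0$ the *$i$th group*. In every answer set, their values are $a_i$, $a_i$, and $1-a_i$, and all names outside the groups are 0. Make these substitutions in the relaxation and add the bounds $x_i\ge0$. The resulting polyhedron $R$ still contains every solution, with the substituted names omitted.

The answer set for $J=\emptyset$ has $x_i\le0$ in $\bar T$. By Definition 2, there is a set $S_i$ of at most $k$ group indices such that, on $R$,
$$a_j=0\text{ for all }j\in S_i\quad\Longrightarrow\quad x_i=0.\tag{15}$$
A solution for $J=\{i\}$ has $x_i\ge2^n$, so $i\in S_i$.

Order $\{1,\dots,n\}$ uniformly at random, and keep $i$ if it comes first in $S_i$. Each index is kept with probability at least $1/k$. Hence some order keeps $l\ge n/k$ indices. List them in that order as $i_1,\dots,i_l$, and substitute $a_i=0$ for all other indices.

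We apply Lemma 3 to the coordinates $a_{i_1},\dots,a_{i_l}$ and $x_{i_1},\dots,x_{i_l}$, with $B=2^n$. Solutions for $J=\emptyset$ and $J=\{i_j\}$ give (a). Condition (b) follows from (15), because $S_{i_j}$ contains none of $i_1,\dots,i_{j-1}$. We obtain a subdeterminant of absolute value at least $2^{nl}$.

Our substitutions did not increase the $\ell_1$-norm of any row of the coefficient matrix. The rows for variable bounds have norm at most 1. A nonsingular submatrix uses at most one of the two inequalities that represent an equation. By (1), the subdeterminant is therefore at most $2^\ell$ in absolute value. Hence $\ell\ge nl\ge n^2/k$. □

Since $\|P_n\|=\Theta(n)$, Theorem 4 matches Theorem 3(ii) with $L=0$.

**Corollary 2.** *For $1\le k\le N$, the worst-case length of a shortest translation with delay at most $k$, over ground programs of length at most $N$, is $\Theta(N^2/k)$.*

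## Related Work

The language ASP(LC), the naming of theory atoms, and the translation by indicator constraints are due to Liu, Janhunen, and Niemelä (2012). The same authors (2013) treat strict inequalities over the reals with a shared margin variable, a device also used by Dutertre and de Moura (2006). Our $\delta$ plays this role. Later systems combine ASP with linear constraints through theory propagation (Janhunen et al. 2017) or through translation into FlatZinc (Eiter et al. 2025). Our concern is different, namely the cost of eliminating conditional constraints altogether.

Meyer (1975) and Jeroslow and Lowe (1984) study which functions and sets have MIP formulations. Their results explain why rational formulations cannot in general keep all unbounded witnesses. Small-solution bounds (von zur Gathen and Sieveking 1978) supply a valid big-M, and this gives the quadratic bound that Theorem 3 improves. For real variables, large constants can often be avoided by scaling the variables down, as Pardalos and Rosen (1988) do for linear complementarity. Such scaling does not preserve integrality. We scale only an auxiliary cube and leave the free constants unchanged.

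Exponentially large planar projections go back to Murty (1980) and Goldfarb (1994). Gärtner et al. (2013) obtain them for the Klee–Minty cube, and we do not claim the property in Lemma 1 as new. Identity (4) is closely related to the sawtooth approximation of the square (Yarotsky 2017), which Beach, Hildebrand, and Huchette (2022) use in MIP formulations of quadratic terms. Huchette and Vielma (2017) select among the alternatives of a disjunction with two control variables in convex position. Our contribution is to use such a projection to transfer a vertex between two scales, and thereby to share one large coefficient among many constraints.

Proving a size lower bound from a determinant follows Morgenstern (1973), who did so for linear circuits with bounded coefficients. A relaxation need not compute any linear map. Lemma 3 finds a face on which it does.

## Conclusion

Ground ASP(LC) programs have translations into plain MIP that remain linear when the digits of all coefficients are counted. Keeping all $L$-bounded witnesses adds $O(L)$ to the length, where the big-M method adds $\Theta(L)$ for every theory atom. The saving is paid for in the relaxation, and Corollary 2 gives the worst-case trade-off up to constant factors.

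These results concern length and assume exact arithmetic. The amplifier relies on very small differences between numbers, and we make no claim about the performance of floating-point solvers on it. It remains open whether the logarithmic factor for pure integer translations can be removed.
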